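# Backdated Bets and the Asymptotic Value of Calibrated Rewards in Majority Certification

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model's majority answer can be certified by sampling responses until a sequential test rejects. Singh and Ray Chowdhury (2026) let a reward model choose the bets of such a test, so that rewards affect its speed but not its validity. We determine asymptotically how much speed calibrated rewards can buy. Responses are i.i.d., there is no budget cap, and the error must be at most $\alpha$ for every reward model. Cost is the expected number of responses times the KL divergence between the dominant answer's probability and the threshold. We take the worst case over prompts on which the reward is a calibrated probability of the dominant answer, with at most a fixed fraction $\rho\in(0,1)$ of the variance of that answer's indicator.

Let $L=\log(1/\alpha)$ and $\ell=\log\log(1/\delta)$. For margins in $[\delta^2,\delta]$ and $\alpha,\delta\to0$, the optimal cost without rewards is known to be asymptotic to $L+\ell$. We prove that with rewards it is asymptotic to $L+\rho\ell$ for betting rules and to $\max\{L,\rho(L+\ell)\}$ for unrestricted rules. When the answer's probability ranges over a fixed compact interval strictly between the threshold and 1, the two costs are $L+(\rho/2+o(1))\log L$ and $L+O(1)$. The faster rule *backdates* its bets: it chooses them from the rewards within answer clusters and applies them to responses it has already seen.

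## 1 Introduction

A common way to spend computation at inference time is to sample many responses and aggregate their final answers. Singh and Ray Chowdhury (2026) give this procedure a stopping rule, e-RWSC, which certifies that the probability $\theta$ of an answer exceeds a threshold $p$. The rule bets on each answer, and a reward model influences the stakes. They prove that the error is at most $\alpha$ for all predictable bets. For a fixed prompt whose Kelly bet is admissible, they show that certification takes about $L/I$ responses as $\alpha\to0$, where $L=\log(1/\alpha)$ and $I=d_{\rm KL}(\theta\|p)$.

The reward model does not appear in that rate. A tester who is told $\theta$ still needs $L/I$ responses on average, and one who ignores the rewards matches this to first order. What rewards can save is the cost of not knowing $\theta$. Near the threshold, where certification is most expensive, this cost can exceed $L/I$.

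We ask how much of it a calibrated reward model removes when the certificate may not rely on calibration. The answer depends on one number, the ratio $\rho$ of the variance of the reward to the variance of the agreement indicator. It also depends on whether bets must be placed in advance. The rewards of the agreeing responses and those of the dissenting responses form two lists, and these lists are independent of the order in which agreements and dissents occur. Under calibration they nevertheless carry information about $\theta$. A bet chosen from the lists may therefore be applied to the past.

Call $I\cdot\mathbb E[\text{number of responses}]$ the *cost*. Our contributions, for i.i.d. responses, a fixed $p\in[1/2,1)$ and no budget cap, are as follows.

***(i)*** We show that, as $\alpha$ and $\Delta=\theta-p$ tend to zero, the cost for e-RWSC to certify the dominant answer is asymptotic to $L+\frac12\log(1/\Delta)$, whatever the reward model (Section 2).

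***(ii)*** We introduce backdated bets and prove that they are valid in finite samples for every reward distribution (Section 3).

***(iii)*** We prove matching upper and lower bounds on the minimax cost over calibrated prompts with variance ratio at most a fixed $\rho\in(0,1)$ (Section 4). With $\ell=\log\log(1/\delta)$, they are:

| Class of rules | $\Delta\in[\delta^2,\delta]$, as $\alpha,\delta\to0$ | $\theta$ in a fixed compact subinterval of $(p,1)$, as $\alpha\to0$ |
|---|---|---|
| Betting rules | $\sim L+\rho\ell$ | $L+(\rho/2+o(1))\log L$ |
| All valid rules | $\sim\max\{L,\rho(L+\ell)\}$ | $L+O(1)$ |

**Related work.** Cordero-Encinar and Duncan (2025) and Ota et al. (2026) give anytime-valid certificates for the modal answer. The cost of an unknown alternative in a power-one test goes back to Farrell (1964) and Robbins and Siegmund (1974). Pollak (1978) identified the second-order term $\frac12\log L$ for exponential families, and Agrawal et al. (2026) prove general Wald-type and Farrell-type bounds. Closest to our work, Orabona (2026, Theorem 5) shows that $L+\ell$ is the sharp minimax cost for a bounded mean without side information. We adopt his band of alternatives, and our case $\rho=1$ corresponds to his result. We show how far below these benchmarks untrusted rewards can take a test.

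It is known that e-processes can improve on test supermartingales under i.i.d. nulls (Ramdas et al., 2022; Clerico, 2024). Tuning a test with data independent of its statistic is also an established idea (Hoff, 2019). Our two lists are the stack-of-rewards construction from bandit theory (Lattimore and Szepesvári, 2020, Section 4.6). Prediction-powered tests (Csillag et al., 2025; Zhou et al., 2026) use predictions to avoid collecting labels, whereas here every answer is observed.

## 2 Calibrated Rewards and the Cost of Certification

Fix $p\in[1/2,1)$, put $v=p(1-p)$, and write $d(\cdot\|\cdot)$ for the Bernoulli KL divergence. A *prompt* is a law $P$ of a pair $(A,R)$, where the answer $A$ lies in a countable set and the reward $R$ lies in $[0,1]$. We observe i.i.d. pairs, with natural filtration $(\mathcal F_n)$. An answer is *dominant* if its probability exceeds $p$. If one exists it is unique. We call it $a^\star$ and write
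$$\theta=P(A=a^\star),\qquad \Delta=\theta-p,\qquad I=d(\theta\|p).$$

**Rules.** A rule has a stopping time $N$ and certifies an answer on $\{N<\infty\}$. It is *$\alpha$-valid* if, under every prompt, it certifies a non-dominant answer with probability at most $\alpha$. Its cost is $I\,\mathbb E_PN$.

A valid rule is a *betting rule* if there is an adapted process $W_n\ge0$ with $W_0\le1$ that is a supermartingale under every prompt without a dominant answer and satisfies $W_N\ge1/\alpha$ on $\{N<\infty\}$.

**Per-answer streams.** We handle the unknown answer set as Singh and Ray Chowdhury do. Let $\sigma_a$ be the time at which $a$ first appears and $J(a)$ its rank in order of appearance. Put $\pi_j=1/(j(j+1))$. The *stream* of $a$ consists of the responses after $\sigma_a$, renumbered from 1 and recorded as $(X_i,R_i)$, where $X_i$ indicates agreement with $a$. The answer is certified when a wealth computed from its stream reaches $e^{b}$, where
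$$b=L+\log(1/\pi_{J(a)}).\tag{1}$$

A *bet on* $q\in[p,1]$ multiplies wealth by $q/p$ on agreement and by $(1-q)/(1-p)$ on dissent. Held for the first $n$ rounds, it yields
$$\Lambda_n(q)=\prod_{i\le n}\Big(\frac qp\Big)^{X_i}\Big(\frac{1-q}{1-p}\Big)^{1-X_i}.$$
Any predictable choice of bets gives a betting rule: take for $W$ the $\pi$-weighted sum of the wealths plus the unassigned weight. In particular, every rule covered by Theorem 1 of Singh and Ray Chowdhury is a betting rule.

### 2.1 Calibrated Rewards

A prompt with $p<\theta<1$ is *calibrated* if $\mathbb E[X\mid R]=R$, where $X=\mathbf 1\{A=a^\star\}$. For example, this holds when $R$ is the conditional probability of ending in $a^\star$ given a prefix of the response. The *variance ratio* is
$$\rho_P=\frac{\operatorname{Var}R}{\theta(1-\theta)}\in[0,1].$$
A perfect verifier $R=X$ has $\rho_P=1$ and only repeats the answer. At the other extreme, $R\equiv\theta$ has $\rho_P=0$.

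**Lemma 1 (Within-cluster moments).** *For a calibrated prompt, let $\mu_x$ and $s_x^2$ be the mean and variance of $R$ given $X=x$. Then $\mu_1-\mu_0=\rho_P$, and for every $q$,*
$$q\mu_1+(1-q)\mu_0-q=(1-\rho_P)(\theta-q),\qquad \theta s_1^2+(1-\theta)s_0^2=\rho_P(1-\rho_P)\theta(1-\theta).$$

The first identity is familiar from Tjur (2009). The second shows that, when $\rho_P<1$, the two within-cluster means determine $\theta$ without any vote count.

Let $\mathcal C_\rho[\theta_1,\theta_2]$ be the set of calibrated prompts with $\theta\in[\theta_1,\theta_2]$ and $\rho_P\le\rho$. For such a class $\mathcal C$, define
$$V^{\rm all}_\alpha(\mathcal C)=\inf_{\alpha\text{-valid rules}}\ \sup_{P\in\mathcal C}\ I\,\mathbb E_PN,$$
and define $V_\alpha^{\rm bet}(\mathcal C)$ by restricting the infimum to betting rules. Validity is always required on all prompts, calibrated or not.

### 2.2 The Cost of e-RWSC

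In round $i+1$ of a stream, e-RWSC bets on
$$q_{i+1}=\operatorname{clip}\Big(\frac{X_1+\dots+X_i+mS_i}{i+m},\ p,\ p+c(1-p)\Big).$$
Here $m>0$ and $c\in(0,1)$ are fixed, and $S_i\in[0,1]$ is the answer's current reward-weighted score. Let $N_{a^\star}$ be the time at which $a^\star$ reaches its boundary. This is the time studied in Proposition 1 of Singh and Ray Chowdhury, and it equals the rule's stopping time except with probability at most $\alpha$.

**Proposition 1 (Cost of e-RWSC).** *As $\alpha,\Delta\to0$ at any relative speed, uniformly over prompts with margin $\Delta$,*
$$I\,\mathbb EN_{a^\star}\sim L+\tfrac12\log(1/\Delta).$$

A prior of fixed strength moves the bet by $O(1/i)$, while the empirical frequency fluctuates on the scale $i^{-1/2}$. The rewards therefore drop out of the leading cost. All proofs are in Appendix B.

## 3 Certified Stopping with Backdated Bets

Split the rewards of a stream into two *lists*. Let $R^1_k$ be the reward of the $k$-th agreeing response and $R^0_k$ that of the $k$-th dissenting response. Write $\bar R^x_h$ for the average of the first $h$ entries of list $x$, and $\bar R_n$ for the average of the first $n$ rewards of the stream.

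**Backdated bets.** Consider countably many pairs $(\omega_k,q_k)$ with $q_k\in[p,1]$, $\omega_k\ge0$ and $\sum_k\omega_k\le1$. Each pair is a function of a prescribed finite number of initial entries of each list. It is *known* once the lists have reached those lengths. The backdated wealth is
$$B_n=\sum_{k\text{ known at time }n}\omega_k\Lambda_n(q_k).\tag{2}$$
Thus a bet is credited with all rounds since the start of the stream, however late it becomes known.

**Theorem 1 (Validity of backdating).** *In a stream with agreement probability in $(0,1)$ and any reward distribution, the two lists and the sequence $(X_i)$ are mutually independent. List $x$ is i.i.d. from the law of $R$ given $X=x$. If the agreement probability is at most $p$, then*
$$\mathbb P\big(\exists n: B_n\ge e^b\big)\le e^{-b}.$$
*Consequently, running (2) on every answer's stream with the boundary (1) is $\alpha$-valid. The family of pairs may depend on $b$.*

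*Proof sketch.* Condition on both infinite lists. All pairs become constants, and the indicators remain i.i.d. The sum over all pairs is then a supermartingale, and it dominates $B_n$.

### 3.1 Reward-gated betting

We define two rules, FORWARD and BACKDATED. Each divides a stream's unit capital among countably many *accounts*, using fixed positive weights. There are two kinds of account.

**Grid accounts.** There is one for each rational $\kappa\ge0$ and rational $\eta\in(0,1/5)$. For $j,k\ge1$ put
$$\gamma_j=(1-p)(1-\eta)^j,\qquad q_j=p+\gamma_j,\qquad n_j=\Big\lceil\frac{2v\kappa\log(j+1)}{\gamma_j^2}\Big\rceil,\qquad w_k=\frac{k^{-1-\eta}}{\sum_{i\ge1}i^{-1-\eta}}.$$
*Gate $j$* asks whether the rewards suggest that the agreement probability is at least $q_j$. It opens if
$$\text{FORWARD:}\quad \bar R_{n_j}\ge q_j,\qquad\qquad \text{BACKDATED:}\quad q_j\bar R^1_{\lceil pn_j\rceil}+(1-q_j)\bar R^0_{\lceil(1-p)n_j\rceil}\ge q_j.$$
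If gate $j$ is the $k$-th to open, in order of index, capital $w_k$ is bet on $q_j$. FORWARD holds this bet from round $n_j+1$ onward and keeps unassigned capital as cash. BACKDATED backdates it. For $\kappa=0$ all gates are open at time 0, which gives a mixture in the style of Robbins (1970) that ignores the rewards.

**Plug-in accounts.** There is one for each integer $k>1/(1-p)$. FORWARD bets on $p$ in round 1 and on $\operatorname{clip}(\bar R_i,p,1-1/k)$ in round $i+1$. BACKDATED puts the whole account on one backdated bet,
$$\tilde q=\max\Big\{p,\ \frac{\bar R^0_h}{\bar R^0_h+1-\bar R^1_h}\Big\},\qquad h=\lceil b/k\rceil,\tag{3}$$
with $0/0=0$.

FORWARD bets predictably, so it is a betting rule. BACKDATED is $\alpha$-valid by Theorem 1. Both depend only on $\alpha$ and $p$.

## 4 Optimal Certification Cost

**Prompts near the threshold.** Here the rewards change the leading term.

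**Theorem 2 (Sum versus maximum).** *Fix $\rho\in(0,1]$. Let $\mathcal C=\mathcal C_\rho[p+\delta^2,p+\delta]$ and $\ell=\log\log(1/\delta)$. As $\alpha,\delta\to0$ at any relative speed,*
$$V_\alpha^{\rm bet}(\mathcal C)\sim L+\rho\ell,\qquad V_\alpha^{\rm all}(\mathcal C)\sim\max\{L,\ \rho(L+\ell)\}.$$
*These costs are attained by FORWARD and BACKDATED respectively. Uniformly over all prompts with margin in $[\delta^2,\delta]$, calibrated or not, both rules cost at most $(1+o(1))(L+\ell)$.*

*Proof sketch.* The margin has about $e^\ell$ possible scales. Measure time in units of $1/I$. By time $\kappa\ell$, the gates leave about $e^{(1-\kappa/r)\ell}$ scales to be funded, where $r=\rho$ for FORWARD and $r=\rho/(1-\rho)$ for BACKDATED. The right bet must then be held for time $L+(1-\kappa/r)\ell$. FORWARD pays the sum of these two times, and BACKDATED pays their maximum.

For the lower bound, two answers and two reward values suffice. Any test supermartingale needs time about $\rho\ell$ to grow appreciably, even if it trusts the rewards. After that, its logarithm grows at rate at most 1, because the rewards might be false.

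Predictable betting thus loses a factor of up to $2-\rho$, reached at $\ell=(1-\rho)L/\rho$. For all smaller $\ell$, BACKDATED matches to first order a tester who is told $\theta$. For example, if $\rho=1/4$ and $\ell=3L$, the leading costs are $4L$ without rewards, $7L/4$ with the best predictable bets, and $L$ with backdating.

**Prompts away from the threshold.** This is the regime analysed by Singh and Ray Chowdhury. Here the rewards change the second term.

**Theorem 3 (Second-order cost).** *Fix $\rho\in(0,1)$ and $p<\theta_1<\theta_2<1$, and let $\mathcal C=\mathcal C_\rho[\theta_1,\theta_2]$. As $\alpha\to0$,*
$$V_\alpha^{\rm bet}(\mathcal C)=L+\big(\tfrac\rho2+o(1)\big)\log L,\qquad V_\alpha^{\rm all}(\mathcal C)=L+O(1).$$
*These costs are again attained by FORWARD and BACKDATED.*

*Proof sketch.* The best predictable estimate of $\theta$ loses about $\rho/(2i)$ in log-wealth in round $i$, and there are of order $L$ rounds. The backdated estimate (3) loses only $O(1/L)$ in every round, including the first.

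**Remark 1.** The gap between the two classes is the value of knowing that each response is scored on its own. Suppose that validity is also required when a reward may depend on earlier responses, with each new answer still independent of the past. FORWARD remains valid. Every rule that is valid in this sense obeys the betting lower bounds of Theorems 2 and 3, as we show at the end of Appendix B.

## 5 Conclusion

On calibrated prompts, optimal predictable betting asymptotically multiplies the cost of not knowing $\theta$ by the variance ratio $\rho$. For $\rho<1$, backdating removes that cost to first order over a range of margins, and up to a constant away from the threshold. No valid rule improves on these worst-case rates.

The efficiency results need calibration within the prompt, which is a strong assumption. They are asymptotic, the terms $\ell$ and $\log L$ grow slowly, and we make no claim about savings at small budgets. The validity guarantee needs neither calibration nor asymptotics.

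## A Pseudocode

```
Algorithm 1: BACKDATED
Input: level α, threshold p, fixed account weights u
for n = 1, 2, ...
    sample a response; observe its answer A and reward R
    for each answer a seen before step n
        append R to list 1 of a if A = a, and to list 0 otherwise
        z1, z0 ← lengths of the two lists of a
        in each account, compute the pairs (ω, q) that are now known
        B ← Σ_accounts u · Σ_known pairs ω (q/p)^z1 ((1−q)/(1−p))^z0
        if B ≥ J(a)(J(a)+1)/α: certify a and stop
    if A is new: give it the next rank J(A) and two empty lists
```

Dropping any accounts or pairs preserves validity.

## B Deferred Proofs

The letters $C$ and $c_0$ denote positive constants that depend only on fixed parameters and may change from line to line.

In the upper bounds, $\sigma=\sigma_{a^\star}$ and $T$ is the number of rounds of the stream of $a^\star$ until its wealth reaches $e^b$. Thus $N\le\sigma+T$. The stream is independent of $\mathcal F_\sigma$, and $b$ is $\mathcal F_\sigma$-measurable. Since $J(a^\star)\le\sigma$ and $\sigma$ is geometric with mean at most 2, both $\sigma$ and $b-L$ are bounded in $L^2$, uniformly over prompts.

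### B.1 Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1.* Calibration gives $\mathbb ER=\theta$ and $\mathbb E[XR]=\mathbb ER^2=\theta^2+\rho_P\theta(1-\theta)$. Hence $\mu_1=\theta+\rho_P(1-\theta)$ and $\mu_0=\theta(1-\rho_P)$, which proves the first two identities. The third follows by subtracting $\operatorname{Var}\mathbb E[R\mid X]=\rho_P^2\theta(1-\theta)$ from $\operatorname{Var}R$. ∎

*Proof of Theorem 1.* Draw three independent i.i.d. sequences: the indicators, and one list from each conditional law of $R$. Give the $k$-th round with $X_i=x$ the $k$-th entry of list $x$. Given all the indicators, the rewards so assigned are independent and have the correct conditional laws. The resulting pairs therefore have the law of the stream. This proves the claims about the lists.

Let $\mathcal S$ be the $\sigma$-field of the two infinite lists, and let $\mathcal G_n=\mathcal S\vee\sigma(X_1,\dots,X_n)$. Every pair $(\omega_k,q_k)$ is $\mathcal G_0$-measurable, and $X_{n+1}$ is independent of $\mathcal G_n$. If the agreement probability is at most $p$, a bet on $q\ge p$ has mean return at most 1. Hence $M_n=\sum_k\omega_k\Lambda_n(q_k)$ is a nonnegative $(\mathcal G_n)$-supermartingale with $M_0\le1$. Since $B_n\le M_n$, Ville's inequality gives the bound.

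The last step is that of Singh and Ray Chowdhury. Given $\mathcal F_{\sigma_a}$, the stream of $a$ is i.i.d. and $b$ is a constant. A non-dominant answer $a$ is therefore certified with conditional probability at most $\alpha\pi_{J(a)}$. Sum over $a$, using $\sum_{a:\sigma_a<\infty}\pi_{J(a)}\le1$. ∎

### B.2 Proof of Proposition 1

**Lemma 2 (Cost of predictable bets).** *Let $q_i\in[p,\bar q]$ be predictable bets on the stream of $a^\star$, with $\bar q<1$. Suppose that $g_i=d(\theta\|q_i)$ satisfies $\|g_i\|_2\le C_1/i$. Let $T$ be the first time the log-wealth reaches a constant $b>0$. Then $\mathbb ET<\infty$ and, for every $n\ge1$,*
$$b\le I\,\mathbb ET-\mathbb E\sum_{i\le T}g_i\le b+1,\qquad \mathbb E\sum_{i\le T}g_i\le\sum_{i\le n}\mathbb Eg_i+2C_1\sqrt{\mathbb ET/n}.$$

*Proof.* For any stopping time $\tau$, the Cauchy–Schwarz and Markov inequalities give $\mathbb E[g_i;\tau\ge i]\le C_1i^{-3/2}\sqrt{\mathbb E\tau}$. Summing over $i>n$ proves the second claim, for $\tau$ as well as for $T$.

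The increments of the log-wealth are bounded, are less than 1, and have conditional mean $I-g_i$. Optional stopping at $\tau=T\wedge k$ gives $I\,\mathbb E\tau\le b+1+C_1+2C_1\sqrt{\mathbb E\tau}$ for every $k$. So $\mathbb ET<\infty$, and optional stopping at $T$ gives the first claim. ∎

*Proof of Proposition 1.* We apply Lemma 2 given $\mathcal F_\sigma$ and then average, using $\mathbb Eb=L+O(1)$.

Before clipping, $q_{i+1}$ is within $m/i$ of the empirical mean $\bar X_i$. For small $\Delta$, the clipping interval contains $\theta$. Hence $g_{i+1}\le C(|\bar X_i-\theta|+m/i)^2$, and $\|g_i\|_2\le C/i$.

If $i\to\infty$ and $i\Delta^2\to0$, the central limit theorem gives $\sqrt i\,(q_i-\theta)\Rightarrow\sqrt v\,\max(Z,0)$, with $Z$ standard normal. Thus $ig_i\Rightarrow\max(Z,0)^2/2$, and the $L^2$ bound gives $i\,\mathbb Eg_i\to1/4$. Put $M=\log(1/\Delta)$ and $n'=\lfloor\Delta^{-2}/M\rfloor$. The convergence holds along every such sequence, so it is uniform for $M\le i\le n'$.

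Compare the stream with one that has agreement probability $p$ and the same law of the response given $X$. Ville's and Pinsker's inequalities give $\mathbb P(T\le n')\le\alpha+\sqrt{n'I/2}\to0$. By Cauchy–Schwarz, $\mathbb E[g_i;T<i]=o(1/i)$ uniformly for $i\le n'$. Therefore
$$\mathbb E\sum_{i\le T}g_i\ge\big(\tfrac14-o(1)\big)\log(n'/M)=\big(\tfrac12-o(1)\big)M,$$
which proves the lower bound.

For the upper bound take $n=\lceil(L+M)/I\rceil$ in Lemma 2. The indices $i\le n$ outside $[M,n']$ contribute $O(\log(L+M))$. So $x=I\,\mathbb ET$ satisfies
$$x\le L+M/2+o(L+M)+C\sqrt{x/(L+M)}.$$
This gives $x\le(1+o(1))(L+M/2)$. Finally, $N_{a^\star}=\sigma+T$. ∎

### B.3 Upper bounds in Theorem 2

For $\rho<1$, let $r=\rho$ for FORWARD and $r=\rho/(1-\rho)$ for BACKDATED. Say that gate $j$ *errs* if it opens although $q_j>\theta$, or stays closed although $q_j<\theta$.

**Lemma 3 (Gate errors).** *Let $\kappa>0$. For a calibrated prompt with $\rho_P\le\rho<1$ and $\Delta\le(1-p)/2$,*
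$$\mathbb P(\text{gate }j\text{ errs})\le(j+1)^{-\kappa(1-\Delta/\gamma_j)^2/(r+C_2(\gamma_j+\Delta))},$$
*where $C_2$ depends only on $p$ and $\rho$.*

*Proof.* The gate opens when $G\ge0$, where, for the two rules respectively,
$$G=\bar R_{n_j}-q_j,\qquad G=\frac{q_j\bar R^1_{\lceil pn_j\rceil}+(1-q_j)\bar R^0_{\lceil(1-p)n_j\rceil}-q_j}{1-\rho_P}.$$
By Lemma 1 and Theorem 1, in both cases $\mathbb EG=\Delta-\gamma_j$. Moreover $G-\mathbb EG$ is a sum of independent centred terms bounded by $C/n_j$.

In the first case $\operatorname{Var}G\le\rho v/n_j$, because $\theta(1-\theta)\le v$. In the second case,
$$\operatorname{Var}G\le\frac{q_j^2s_1^2/p+(1-q_j)^2s_0^2/(1-p)}{n_j(1-\rho_P)^2}\le\big(1+C(\gamma_j+\Delta)\big)\frac{\theta s_1^2+(1-\theta)s_0^2}{n_j(1-\rho_P)^2}.$$
By Lemma 1, the last fraction is at most $rv/n_j$. Bernstein's inequality now bounds the error probability by
$$\exp\Big(-\frac{n_j(\gamma_j-\Delta)^2}{2v\,(r+C_2(\gamma_j+\Delta))}\Big).$$
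Substitute the definition of $n_j$. ∎

Take any sequence of triples $(\alpha,\delta,P)$ with $\alpha,\delta\to0$ and $P\in\mathcal C$. By passing to subsequences, we may assume $L/\ell\to\xi\in[0,\infty]$. Write $H=L+\ell$, and write "w.h.p." for "with probability tending to 1". Assume first that $\rho<1$.

Fix a grid account with $0<\kappa\le r$, and let $u$ be its weight. Let $j_*$ be the least $j$ with $\gamma_j\le(1-\eta)\Delta$. Then $\gamma_{j_*}>(1-\eta)^2\Delta$ and $\log j_*\sim\ell$. Since $I\sim\Delta^2/(2v)$,
$$In_{j_*}\le(1-\eta)^{-4}\kappa\ell+o(\ell).\tag{4}$$

*(i) The right bet is funded.* We have $|1-\Delta/\gamma_{j_*}|\ge\eta$, so gate $j_*$ opens w.h.p. by Lemma 3.

All but $O(1)$ indices $j\le j_*$ satisfy both $\Delta\le\eta\gamma_j$ and $2C_2\gamma_j\le\eta r$. Each such gate opens with probability at most $j^{-(1-3\eta)\kappa/r}$, because $(1-\eta)^2/(1+\eta)\ge1-3\eta$. The number $K$ of open gates up to $j_*$ therefore has $\mathbb EK=O(j_*^{\,1-(1-3\eta)\kappa/r})$. By Markov's inequality, $\log K\le(1-\kappa/r+4\eta)\ell$ w.h.p. Hence, w.h.p.,
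$$\log(1/w_K)\le(1-\kappa/r+6\eta)\ell.\tag{5}$$
For $\kappa=0$ we have $K=j_*$, so $\log(1/w_K)\le(1+6\eta)\ell$ for small $\delta$, with no assumption on the rewards.

*(ii) The right bet grows.* Since $0<\theta-q_{j_*}\le2\eta\Delta$, the increments of $\log\Lambda_n(q_{j_*})$ have mean
$$I-d(\theta\|q_{j_*})\ge(1-4\eta^2-o(1))I\ge(1-\eta)I.$$
They lie in an interval of length $C\Delta$. Hoeffding's inequality gives, for every $n$,
$$\mathbb P\big(\log\Lambda_n(q_{j_*})<(1-2\eta)nI\big)\le e^{-c_0\eta^2nI}.\tag{6}$$
Set
$$n^\circ=\Big\lceil\frac{L+(1-\kappa/r+7\eta)\ell}{(1-2\eta)I}\Big\rceil.$$
W.h.p. $b+\log(1/u)\le L+\eta\ell$. By (5) and (6), holding this bet for any prescribed number $n\ge n^\circ$ of rounds then reaches the boundary w.h.p.

For FORWARD this gives $T\le n_{j_*}+n^\circ$ w.h.p. For BACKDATED, since $\theta\to p$, both lists are w.h.p. long enough for gate $j_*$ by round $\lceil(1+\eta)n_{j_*}\rceil$. So $T\le\max\{\lceil(1+\eta)n_{j_*}\rceil,n^\circ\}$ w.h.p. With (4), we obtain w.h.p., for the two rules respectively,
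$$IT\le\kappa\ell+L+(1-\kappa/r)\ell+C\eta H,\qquad IT\le\max\{\kappa\ell,\ L+(1-\kappa/r)\ell\}+C\eta H,\tag{7}$$
where $C$ does not depend on $\eta$ or $\kappa$. The account with $\kappa=0$ likewise gives $IT\le(1+C\eta)H$ w.h.p., for arbitrary rewards.

*(iii) Expectations.* Apply (6) to the account with $\kappa=0$ and $\eta=1/10$. It gives $\mathbb P(T>n\mid\mathcal F_\sigma)\le e^{-c_0nI}$ whenever $nI\ge C(b+\ell)$. So $IT/H$ is bounded in $L^2$. The bounds of step (ii) therefore hold for $I\,\mathbb EN$, up to an additional $o(H)$.

*(iv) Choice of account.* For FORWARD, the first bound in (7) has main term $L+\rho\ell$ at $\kappa=r=\rho$. For BACKDATED there are two cases.

- If $\xi\ge r$, take $\kappa=r$. The main term is $\max\{r\ell,L\}\sim L$.
- If $\xi<r$, take $\kappa=\rho(1+\xi)<r$. Then $\kappa\ell\sim\rho H$, and $H-\kappa\ell/r\sim H-(1-\rho)H=\rho H$.

Replacing $\kappa$ by a rational in $(0,r]$ within $\eta$ of it adds $O(\eta H)$. Both target costs are at least $\rho H$, and $\eta$ is arbitrary, so the upper bounds follow. The accounts with $\kappa=0$ give the case $\rho=1$ and the claim about uncalibrated prompts. ∎

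### B.4 Lower bounds in Theorem 2

**The hard prompts.** Fix two answers $a,a'$ and numbers $p\le s\le y<1$. Draw $Y\sim\mathrm{Bernoulli}(y)$, set
$$R=s+\sqrt\rho\,(Y-s),$$
and let $A=a$ with probability $R$ and $A=a'$ otherwise. Then $a$ has probability $\theta=s+\sqrt\rho\,(y-s)$. Call this prompt $Q_{s,\theta}$.

When $\theta>p$ it is calibrated. Its variance ratio is at most $\rho$, because $y\ge\theta\ge1/2$ gives $\operatorname{Var}R=\rho y(1-y)\le\rho\theta(1-\theta)$. For fixed $s$, these prompts live on the same four answer–reward outcomes, and their likelihood ratios depend only on $Y$. A prompt on these outcomes that gives $a$ probability $p$ has no dominant answer.

In the lower bounds, $X_i=\mathbf 1\{A_i=a\}$, and time is counted from the first response. Part (a) below is Wald's (1945) bound.

**Lemma 4 (Growth limits).** *Let $P$ be a prompt on these four outcomes with $P(A=a)=\theta\in(p,1)$. Consider an $\alpha$-valid rule with $\mathbb E_PN<\infty$.*

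*(a) $I\,\mathbb E_PN\ge L$.*

*(b) For a betting rule, there are predictable $q_i\in[0,1]$, not depending on $P$, such that*
$$W_i\le W_{i-1}\Big(\frac{q_i}p\Big)^{X_i}\Big(\frac{1-q_i}{1-p}\Big)^{1-X_i}\le\frac{W_{i-1}}{1-p}.$$

*(c) For a betting rule and a stopping time $\tau\le N$ with $W_\tau$ bounded, $I\,\mathbb E_P[N-\tau]\ge L-\mathbb E_P\log W_\tau$.*

*Proof.* Let $P'$ give $a$ probability $p$ and have the same law of $R$ given $A$ as $P$. The likelihood ratio of $P$ to $P'$ on $\mathcal F_n$ is $\Lambda_n=\Lambda_n(\theta)$.

(a) By Jensen's inequality and Wald's identity, $\alpha\ge P'(N<\infty)=\mathbb E_P[1/\Lambda_N]\ge e^{-I\mathbb E_PN}$.

(b) Fix a history of length $i-1$. Let $W(x,z)$ be the next value of $W$ if the indicator is $x$ and the reward is $z$. The supermartingale inequality at this history holds for every law that has full support on the four outcomes and gives $a$ probability $p$. Let the conditional reward laws tend to point masses. This gives
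$$p\max_zW(1,z)+(1-p)\max_zW(0,z)\le W_{i-1}.\tag{8}$$
Take $q_i=p\max_zW(1,z)/W_{i-1}$, or $q_i=p$ if $W_{i-1}=0$.

(c) Change of measure and the conditional form of Ville's inequality give
$$\mathbb E_P[\Lambda_\tau/\Lambda_N\mid\mathcal F_\tau]=P'(N<\infty\mid\mathcal F_\tau)\le\alpha W_\tau.$$
By Jensen's inequality, $\mathbb E_P[\log(\Lambda_N/\Lambda_\tau)\mid\mathcal F_\tau]\ge L-\log W_\tau$. Take expectations and use Wald's identity. ∎

The next lemma uses disjoint time windows, an argument in the tradition of Farrell (1964) and Chen and Li (2015).

**Lemma 5 (Cost of an unknown scale).** *Let $\delta\to0$. Let $\tau$ be a stopping time, depending on $\delta$, with $Q_{p,p}(\tau<\infty)\le e^{-h}$, where $h\to\infty$ and $h=O(\ell)$. Then for some $\Delta\in[\delta^2,\delta]$, under $Q_{p,p+\Delta}$,*
$$I\,\mathbb E\tau\ge(1-o(1))\,\rho\,(h+\ell).$$

*Proof.* Let $k=\lfloor\log(1/\delta)/\log\ell\rfloor$, so that $\log k\sim\ell$. For $0\le j\le k$ put $\Delta_j=\delta\ell^{-j}\in[\delta^2,\delta]$ and $P_j=Q_{p,p+\Delta_j}$. Write $Q=Q_{p,p}$.

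Under $P_j$, the one-step log-likelihood ratio of $P_j$ to $Q$ has mean
$$D_j=d\big(p+\Delta_j/\sqrt\rho\ \big\|\ p\big)\sim\frac{\Delta_j^2}{2\rho v}\sim\frac{d(p+\Delta_j\|p)}\rho$$
and variance at most $CD_j$, uniformly in $j$. Put $x=h+\log k-2\ell^{2/3}\sim h+\ell$ and $t_j=\lfloor x/D_j\rfloor$.

For $j\ge1$ we have $t_{j-1}D_j=O(1/\ell)$. Pinsker's inequality gives $P_j(\tau\le t_{j-1})\le e^{-h}+O(\ell^{-1/2})$. By Chebyshev's inequality, the log-likelihood ratio at time $t_j$ exceeds $x+\ell^{2/3}$ with $P_j$-probability $O(\ell^{-1/3})$. Hence
$$P_j(\tau\le t_j)\le o(1)+e^{x+\ell^{2/3}}\,Q(t_{j-1}<\tau\le t_j).$$
The $k$ windows are disjoint, so one of them has $Q$-probability at most $e^{-h}/k$. For that $j$, the last term is at most $e^{-\ell^{2/3}}$. Therefore $\mathbb E_{P_j}\tau\ge(1-o(1))x/D_j$. ∎

*Proof of the lower bounds.* We may assume that $\mathbb EN$ is finite on $\mathcal C$, and again that $L/\ell\to\xi$. Lemma 4(a), applied to $Q_{p,p+\delta}$, gives the bound $L$. This settles both claims if $\xi=\infty$. Otherwise $L=O(\ell)$.

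For any valid rule, Lemma 5 with $\tau=N$ and $h=L$ gives the further bound $(1-o(1))\rho(L+\ell)$.

For a betting rule, let $\tau$ be the first time that $W_n\ge e^{\sqrt L}$. Then $\tau\le N$, and $Q_{p,p}(\tau<\infty)\le e^{-\sqrt L}$ by Ville's inequality. Lemma 5 supplies a prompt in $\mathcal C$ with $I\,\mathbb E\tau\ge(1-o(1))\rho\ell$. By Lemma 4(b), $W_\tau\le e^{\sqrt L}/(1-p)$. On that same prompt, Lemma 4(c) gives
$$I\,\mathbb E[N-\tau]\ge L-\sqrt L+\log(1-p).$$
Adding the two bounds completes the proof of Theorem 2. ∎

### B.5 Proof of Theorem 3

For the upper bounds, condition on $\mathcal F_\sigma$. Fix a plug-in account with $k>2/(1-\theta_2)$, let $u$ be its weight, and put $b'=b+\log(1/u)$. All constants are uniform over $\mathcal C$.

*(i) FORWARD.* For $q\in[p,1-1/k]$, Taylor's theorem gives
$$d(\theta\|q)\le\frac{(q-\theta)^2}{2\theta(1-\theta)}+C|q-\theta|^3.$$
The bets satisfy $|q_{i+1}-\theta|\le|\bar R_i-\theta|$. The right side has second moment at most $\rho\theta(1-\theta)/i$ and fourth moment $O(i^{-2})$. So $\mathbb Eg_{i+1}\le\rho/(2i)+Ci^{-3/2}$ and $\|g_i\|_2\le C/i$.

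Let $T'\ge T$ be the time at which this account's log-wealth reaches $b'$. Lemma 2 with $n=\lceil b'\rceil$ gives
$$I\,\mathbb ET'\le b'+\tfrac\rho2\log b'+C+C\sqrt{\mathbb ET'/b'}.$$
Hence $\mathbb ET'=O(b')$, and the last term is $O(1)$. Averaging over $\mathcal F_\sigma$ gives $I\,\mathbb EN\le L+\frac\rho2\log L+O(1)$.

*(ii) BACKDATED.* Let $e_x=\bar R^x_h-\mu_x$, with $h$ as in (3). By Lemma 1, the ratio in (3) minus $\theta$ equals
$$\frac{(1-\theta)e_0+\theta e_1}{1-\rho_P+e_0-e_1}$$
whenever the denominator is positive. If $|e_0|+|e_1|\le(1-\rho)/2$, the denominator is at least $(1-\rho)/2$. Otherwise use $|\tilde q-\theta|\le1$. In both cases,
$$|\tilde q-\theta|\le\frac{2(|e_0|+|e_1|)}{1-\rho}.$$
In particular, $\mathbb E(\tilde q-\theta)^2=O(1/b)$.

Let $g=d(\theta\|\tilde q)$. Fix $\varepsilon>0$ so small that $g\le C(\tilde q-\theta)^2\le I/2$ on the event $G_1=\{|\tilde q-\theta|\le\varepsilon\}$. This event lies in the $\sigma$-field $\mathcal S$ of the lists. Let $G_2$ be the event that both lists have $h$ entries by round $\lfloor b\rfloor$. Since $1/k<(1-\theta_2)/2$, Hoeffding's inequality shows that $G_1\cap G_2$ fails with probability at most $Ce^{-c_0b}$.

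Let $T'$ be the first $n$ with $\log\Lambda_n(\tilde q)\ge b'$. The increments are less than 1, so $T'\ge b$. On $G_2$ the bet is therefore known by round $T'$, and $T\le T'$. By Theorem 1, the indicators are i.i.d. $\mathrm{Bernoulli}(\theta)$ given $\mathcal S$. On $G_1$, Wald's identity gives
$$\mathbb E[T'\mid\mathcal S]\le\frac{b'+1}{I-g}\le\frac{b'+1}I\Big(1+\frac{2g}I\Big).$$
Since $\mathbb E[g;G_1]=O(1/b)$, we get $I\,\mathbb E[T;G_1\cap G_2]\le b+O(1)$.

For the remaining event, a grid account with $\kappa=0$ holds fixed capital on some fixed $q_j\in(p,\theta_1)$. The log-wealth of that bet has bounded increments and drift at least $d(q_j\|p)>0$. Hence $\|T\|_2=O(b)$ by Hoeffding's inequality. By Cauchy–Schwarz, the complement of $G_1\cap G_2$ contributes $O(1)$ to $\mathbb ET$. Averaging over $\mathcal F_\sigma$ gives $I\,\mathbb EN\le L+O(1)$.

*(iii) Lower bounds.* Lemma 4(a) gives $V_\alpha^{\rm all}(\mathcal C)\ge L$.

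Now take a betting rule with finite cost on $\mathcal C$. Put $s=\theta_1$ and consider $Q_{s,\theta}$ for $\theta\in[s,s+\varepsilon]$, with $\varepsilon$ small. Let $n=\lfloor L/\log(1/(1-p))\rfloor$. By Lemma 4(b), $N\ge n$ and $\mathbb E\log W_n\le\sum_{i\le n}(I-\mathbb E\,d(\theta\|q_i))$. Lemma 4(c) with $\tau=n$ then gives
$$I\,\mathbb EN\ge L+\sum_{i\le n}\mathbb E\,d(\theta\|q_i).\tag{9}$$
Let $q_i'$ be the projection of $q_i$ onto $[s,s+\varepsilon]$. Since $d(\theta\|q)=\int_\theta^q\frac{t-\theta}{t(1-t)}\,dt$ and $s\ge1/2$,
$$d(\theta\|q_i)\ge d(\theta\|q_i')\ge\frac{(q_i'-\theta)^2}{2s(1-s)}.$$

Choose a smooth prior density $\psi$ on $[s,s+\varepsilon]$ that vanishes at both ends and has $F_\psi=\int(\psi')^2/\psi<\infty$. We use the van Trees inequality (Gill and Levit, 1995). If one observation from a smooth finite model has Fisher information at most $F$ on this interval, then every estimator based on $i-1$ observations has $\psi$-averaged squared error at least $1/((i-1)F+F_\psi)$.

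Here the Fisher information is $1/(\rho y(1-y))$, so we may take $F=(1+C\varepsilon)/(\rho s(1-s))$. Apply the inequality to each $q_i'$ and average (9) over $\psi$. This gives
$$\sup_{P\in\mathcal C}I\,\mathbb E_PN\ge L+\frac{\rho}{2(1+C\varepsilon)}\log L-O_\varepsilon(1).$$
Let $\alpha\to0$ and then $\varepsilon\to0$. ∎

### B.6 Proof of Remark 1

The supermartingale property of FORWARD uses only that each new answer is independent of the past, so FORWARD remains valid.

Conversely, take a rule that is valid against history-dependent rewards. Work on the four outcomes of Section B.4, and give $a$ probability $p$ in every round. For each history, let $U$ be the supremum, over strategies for assigning the future rewards, of the conditional probability that $N<\infty$. Then $U_0\le\alpha$, and $U_N=1$ on $\{N<\infty\}$.

A strategy may choose the next reward after seeing the next answer and then continue nearly optimally. Hence $W=U/\alpha$ satisfies (8). It is therefore a supermartingale under every prompt on these outcomes that gives $a$ probability $p$. These are the only properties of $W$ that the betting lower bounds use. ∎
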